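# How far the image rule for second subderivatives reaches – or – equilibrium constraints with non-unique multipliers

Claude

*Autonomous unpublished manuscript*

**Abstract.** Benko and Mehlitz derived second-order sufficient optimality conditions for problems with equilibrium constraints from a lower estimate for second subderivatives, assuming that a multiplier mapping is inner calm\*. We determine how far this assumption can be removed. Consider the graph of the normal cone mapping of a $C^3$ inequality system, and prescribe a normal vector and active gradients which satisfy the Mangasarian–Fromovitz condition (MFCQ). The estimate and the resulting sufficient condition are valid for all systems with these data if and only if the multiplier is unique or the critical cone has dimension at most two. Hence, under MFCQ, the condition is always sufficient with up to three lower-level variables. With four, it can hold at a non-optimal point of a bilevel program which has a convex, uniquely solvable lower level and no upper-level constraints. For general equilibrium constraints with $C^2$ data and an inner semicompact multiplier mapping, we give an explicit estimate which needs no inner calmness\*. Under positive linear independence, and for directions with non-zero primal part, it is the best possible one in terms of first and second derivatives of the data.

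## 1 Introduction

Second-order sufficient conditions for a constraint $F(x)\in C$ add a curvature term of $C$ to the Hessian of the Lagrangian. The classical choice is based on second-order tangent sets, see [5]. Another one is the second subderivative of the indicator function of $C$, see [12, 13]. It yields a sufficient condition for every closed set, without constraint qualifications, see [2, 4]. To apply this condition, one has to bound the second subderivative from below in terms of the problem data.

For bilevel programs and problems with (quasi-) variational inequality constraints, see e.g. [10, 11], the relevant set is
$$
C:=\{(y,b(y)\eta)\mid q(y)\le 0,\ \eta\ge 0,\ \langle\eta,q(y)\rangle=0\}.\tag{1.1}
$$
If $b=\nabla q^\top$ and a constraint qualification holds, this is the graph of the normal cone mapping of $\{y\mid q(y)\le0\}$. Benko and Mehlitz [4, Section 5.3] treat such sets by combining an image rule with a pre-image rule. They assume that the mapping which assigns the multipliers $\eta$ to a point of $C$ is inner calm\*, and refer to [1, Theorem 3.9] for criteria. Exact formulas have since been obtained in [3], under an assumption which makes the multiplier a locally single-valued Lipschitz function, see [3, Proposition 3.2].

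At first order, no such behavior of the multipliers is needed. The tangent cone to the graph of the normal cone mapping can be computed under metric subregularity alone, see [1, 7, 8] for this development. It is therefore natural to ask whether the second-order results of [4] also hold under standard qualification conditions, such as MFCQ or Slater's condition.

Our main result answers this question for $b=\nabla q^\top$ with $q$ of class $C^3$. Fix active gradients satisfying MFCQ and a normal vector. The estimate from [4] and the associated sufficient condition hold for all $q$ with these gradients exactly when the multiplier is unique or the lower-level critical cone has dimension at most two. In every other case, we construct convex polynomial constraints for which the condition holds at a strict maximizer that is not an isolated feasible point. For inner calmness\* itself, the corresponding threshold is dimension zero. Our examples do not contradict [4], since inner calmness\* fails in them.

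The obstruction is a product of two small quantities. Along a sequence in $C$ at distance of order $t$ from the reference point, both the multiplier and the direction of approach may converge much more slowly than $t$. Their deviations enter the second-order difference quotient through a bilinear term which the image rule does not see. We identify this term by a polyhedral condition. This gives an estimate for (1.1) with arbitrary $C^2$ data $q$ and $b$ which only needs inner semicompactness. Under positive linear independence and for directions with non-zero primal part, it cannot be improved in this class using the same derivatives.

Section 2 fixes the setting and recalls the results from [4]. Section 3 contains the general estimate and its optimality. The threshold for normal cone mappings is proved in Section 4, and Section 5 presents the bilevel counterexample. Some final comments follow in Section 6.

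## 2 Preliminaries

### 2.1 Notation

We write $T_S(z)$ for the tangent cone to a set $S$ at $z$, $K^\circ$ for the polar of a cone $K$, and $\mathtt e_i$ for the unit vectors. The dimension of a cone is that of its span. We use $\inf\varnothing=\infty$ and $\sup\varnothing=-\infty$. For $z\in S$, the second subderivative of the indicator function $\delta_S$ is
$$
\mathrm d^2\delta_S(z;\lambda)(w)=\liminf_{t\downarrow0,\ w'\to w,\ z+tw'\in S}\frac{-2\langle\lambda,w'\rangle}{t}.
$$

We repeatedly use *Hoffman's lemma* [9]. The distance of a point to the solution set of a solvable finite system of linear equations and inequalities is at most a constant times its residual, and the constant depends only on the coefficient matrix. Moreover, a system with arbitrarily small residuals is solvable, because finitely generated cones are closed.

### 2.2 The constraint set

Let $q\colon\mathbb R^n\to\mathbb R^m$ and $b_1,\dots,b_m\colon\mathbb R^n\to\mathbb R^l$ be of class $C^2$, and let $b(y)$ be the matrix with columns $b_i(y)$. We study (1.1) at a point $\bar\omega=(0,\bar y^*)\in C$. Inactive constraints do not affect $C$ locally, so we assume $q(0)=0$. Put
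$$
A:=\nabla q(0),\qquad B(\eta):=\sum_{i=1}^m\eta_i\nabla b_i(0),\qquad M:=\{\eta\in\mathbb R^m_+\mid b(0)\eta=\bar y^*\},
$$
and let $a_1,\dots,a_m$ be the rows of $A$.

A vector $\eta$ as in (1.1) is called a multiplier of the point $(y,b(y)\eta)$. Throughout, we assume that the multiplier mapping is inner semicompact:

**(B)** Every sequence in $C$ converging to $\bar\omega$ has a subsequence which admits a convergent sequence of multipliers.

Then $C$ is locally closed at $\bar\omega$ by [1, Lemma 2.1]. Assumption (B) holds if the vectors $b_i(0)$ are positively linearly independent. For $b=\nabla q^\top$, it also holds under metric subregularity of $q(y)\le0$, see [8, Theorem 3].

The multiplier mapping is *inner calm\** at $\bar\omega$ (w.r.t. $C$) if there is $L>0$ such that each sequence $\omega_k\to\bar\omega$ in $C$ has, along a subsequence, multipliers $\eta_k\to\eta$ with $\|\eta_k-\eta\|\le L\|\omega_k-\bar\omega\|$.

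For $J\subset\{1,\dots,m\}$, let
$$
Z_J:=\{z\in\mathbb R^m_-\mid z_i=0\ \forall i\in J\},\qquad P_J:=\{\eta\in\mathbb R^m_+\mid \eta_i=0\ \forall i\notin J\},
$$
and put $K_J:=\{r\mid Ar\in Z_J\}$ and $M_J:=M\cap P_J$. We have $C=H(G^{-1}(D))$ for
$$
D:=\bigcup_J Z_J\times P_J,\qquad G(y,\eta):=(q(y),\eta),\qquad H(y,\eta):=(y,b(y)\eta).
$$

### 2.3 The estimate of Benko and Mehlitz

Fix a direction $(v,v^*)$ and a vector $\lambda=(\lambda_0,p)$, both in $\mathbb R^n\times\mathbb R^l$. We abbreviate
$$
c(\eta):=\lambda_0+B(\eta)^\top p,\qquad \zeta:=b(0)^\top p,\qquad \tau(\eta):=\sum_{i=1}^m\eta_i\langle p,\nabla^2b_i(0)(v,v)\rangle .
$$
A pair $(\eta,\mu)\in M\times\mathbb R^m$ is *compatible* if $B(\eta)v+b(0)\mu=v^*$. In this case,
$$
\langle\lambda,(v,v^*)\rangle=\langle c(\eta),v\rangle+\langle\zeta,\mu\rangle.\tag{2.1}
$$
The pair is *tangent* if $(Av,\mu)\in T_D(0,\eta)$. Define
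$$
\begin{aligned}
\Delta(\eta,\mu,\xi)&:=\mathrm d^2\delta_D((0,\eta);(\xi,\zeta))(Av,\mu),\\
\vartheta(\eta,\mu,\xi)&:=\langle\xi,\nabla^2q(0)(v,v)\rangle-\tau(\eta)-2\langle p,B(\mu)v\rangle+\Delta(\eta,\mu,\xi),\\
\Theta(\lambda;v,v^*)&:=\inf_{(\eta,\mu)\text{ compatible}}\ \sup_{A^\top\xi=c(\eta)}\vartheta(\eta,\mu,\xi).
\end{aligned}
$$
Applied to $G$, $H$, and $D$, [4, Lemma 5.7] states that
$$
\mathrm d^2\delta_C(\bar\omega;\lambda)(v,v^*)\ge\Theta(\lambda;v,v^*)\tag{2.2}
$$
whenever the multiplier mapping is inner calm\* at $\bar\omega$. The next lemma collects what we need about $\Delta$.

**Lemma 2.1.** *Let $(\eta,\mu)$ be compatible, let $A^\top\xi=c(\eta)$, and write $\Delta:=\Delta(\eta,\mu,\xi)$.*

*(a) If the pair is not tangent, then $\Delta=\infty$. If it is tangent, then $Av\le0$, $\eta_i\langle a_i,v\rangle=\mu_i\langle a_i,v\rangle=0$ for all $i$, and $\mu_i\ge0$ whenever $\eta_i=0$.*

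*(b) Suppose that $\xi_i\ge0$ whenever $\eta_i=\mu_i=0$, and that $\zeta_i=0$ whenever $\langle a_i,v\rangle=0$. Then $\Delta\ge0$.*

*(c) Let $\eta\in P_J$, $v\in K_J$, and $\mu\in T_{P_J}(\eta)$. If $\langle\lambda,(v,v^*)\rangle>0$, then $\Delta=-\infty$. If $\langle\lambda,(v,v^*)\rangle=0$, then*
$$
\Delta\le-\langle\xi,z\rangle-\langle\zeta,\nu\rangle\qquad\forall z\in Z_J,\ \forall\nu\in T_{P_J}(\eta).
$$

*Proof.* Assertion (a) follows from the definitions.

For (b), we may assume that the pair is tangent. Let $(tz',\eta+t\mu')\in D$ with $t>0$ small and $(z',\mu')$ close to $(Av,\mu)$. If $(\eta_i,\mu_i)\neq(0,0)$, then $\eta_i+t\mu'_i>0$ and so $z'_i=0$. This gives $\langle\xi,z'\rangle\le0$. If $\langle a_i,v\rangle\ne0$, then $z_i'<0$ and $\eta_i=0$, so $\mu'_i=0$. This gives $\langle\zeta,\mu'\rangle=0$.

For (c), evaluate the difference quotient along the curve $(tAv+\frac12t^2z,\ \eta+t\mu+\frac12t^2\nu)$, which lies in $Z_J\times P_J$ for small $t>0$, and use (2.1). ∎

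### 2.4 Second-order optimality conditions

For $C^2$ mappings $f_0$ and $F$, consider
$$
\min\{f_0(x)\mid F(x)\in C\}\tag{P}
$$
at a point $\bar x$ with $F(\bar x)=\bar\omega$. Let $L^\alpha(x,\lambda):=\alpha f_0(x)+\langle\lambda,F(x)\rangle$ and
$$
\mathcal C(\bar x):=\{u\mid\nabla F(\bar x)u\in T_C(\bar\omega),\ \langle\nabla f_0(\bar x),u\rangle\le0\}.
$$
The point $\bar x$ is an *essential local minimizer of second order* if, for some $\varepsilon>0$ and all $x$ near $\bar x$,
$$
\max\{f_0(x)-f_0(\bar x),\operatorname{dist}(F(x),C)\}\ge\varepsilon\|x-\bar x\|^2.
$$

**Proposition 2.2** ([2, Theorem 3.3], [4, Theorem 5.2]). *Suppose that for each $u\in\mathcal C(\bar x)\setminus\{0\}$, there are $\alpha\ge0$ and $\lambda$ with $\nabla_xL^\alpha(\bar x,\lambda)=0$ and*
$$
\nabla^2_{xx}L^\alpha(\bar x,\lambda)(u,u)+\mathrm d^2\delta_C(\bar\omega;\lambda)(\nabla F(\bar x)u)>0 .
$$
*Then $\bar x$ is an essential local minimizer of second order for (P).*

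Inserting (2.2) leads to the following condition on a direction $u$:
$$
\exists\,\alpha\ge0,\ \exists\,\lambda\colon\quad\nabla_xL^\alpha(\bar x,\lambda)=0,\quad\nabla^2_{xx}L^\alpha(\bar x,\lambda)(u,u)+\Theta(\lambda;\nabla F(\bar x)u)>0.\tag{S}
$$

**Remark 2.3.** This is how [4, Theorem 5.10] is obtained. That theorem uses a linearized critical cone and, for each compatible pair, asks for a vector $(\xi,\zeta)$ in a directional normal cone to $D$. The latter is empty for non-tangent pairs. These pairs do not contribute to the image rule, and we read the theorem as imposing nothing on them. Our counterexamples satisfy (S) for *all* $u\ne0$. In this reading, they therefore meet all hypotheses of that theorem except inner calmness\*.

## 3 A lower estimate without inner calmness\*

### 3.1 Branches

For $J\subset\{1,\dots,m\}$ and $\eta\in M_J$, consider the polyhedra
$$
\begin{aligned}
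W_J&:=\{w\in\mathbb R^n\mid Aw+\nabla^2q(0)(v,v)\in Z_J\},\\
E_J(\eta)&:=\{\mu\in T_{P_J}(\eta)\mid B(\eta)v+b(0)\mu=v^*\}.
\end{aligned}
$$

**Definition 3.1.** A pair $(J,\eta)$ with $\eta\in M_J$ is a *branch* for $(v,v^*)$ if $v\in K_J$, $W_J\ne\varnothing$, and $E_J(\eta)\ne\varnothing$. For $\lambda\perp(v,v^*)$, its *value* $\theta(J,\eta)$ is the infimum of
$$
-\langle c(\eta),w\rangle-2\langle p,B(\mu)v\rangle-\langle\zeta,\nu\rangle-\tau(\eta)\tag{3.1}
$$
over $(w,\mu,\nu)\in W_J\times E_J(\eta)\times T_{P_J}(\eta)$. The branch is *twisted* if there are $\eta'\in M_J$ and $r\in K_J$ with
$$
\langle c(\eta),v\rangle=\langle c(\eta'),v\rangle=\langle c(\eta),r\rangle=0<\langle c(\eta'),r\rangle.\tag{3.2}
$$
We set $\Theta^\sharp(\lambda;v,v^*):=-\infty$ if some branch is twisted. Otherwise, $\Theta^\sharp(\lambda;v,v^*)$ is the infimum of the values of all branches.

Each value is that of a linear program. Condition (3.2) says that moving the multiplier alone or the direction alone leaves $\langle c(\eta),v\rangle$ unchanged, whereas moving both increases it. It cannot hold if $M$ is a singleton.

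Consider sequences $t_k\downarrow0$ and $(v_k,v_k^*)\to(v,v^*)$ with $\bar\omega+t_k(v_k,v_k^*)\in C$. By (B), after passing to a subsequence, there are a fixed set $J$ and multipliers $\eta_k$ such that
$$
q(t_kv_k)\in Z_J,\qquad P_J\ni\eta_k\to\eta\in M_J,\qquad b(t_kv_k)\eta_k=\bar y^*+t_kv_k^*.\tag{3.3}
$$
A Taylor expansion of $b$ gives
$$
Q_k:=\frac{-2\langle\lambda,(v_k,v_k^*)\rangle}{t_k}
=-\frac2{t_k}\langle c(\eta_k),v_k\rangle-\frac2{t_k^2}\langle\zeta,\eta_k-\eta\rangle-\tau(\eta)+o(1).\tag{3.4}
$$
This identity does not use the first relation in (3.3). The use of Hoffman's lemma in the next result follows the first-order theory in [1, 7, 8].

**Lemma 3.2.** *In the situation of (3.3), $(J,\eta)$ is a branch. There are $w_k\in W_J$ and $\mu_k\in E_J(\eta)$ with $w_k-2v_k/t_k\to0$ and $\mu_k-(\eta_k-\eta)/t_k\to0$.*

*Proof.* From $Z_J\ni q(t_kv_k)/t_k\to Av$ we get $v\in K_J$. Furthermore, $(\eta_k-\eta)/t_k\in T_{P_J}(\eta)$ and
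$$
Z_J\ni\frac{2q(t_kv_k)}{t_k^2}=A\frac{2v_k}{t_k}+\nabla^2q(0)(v,v)+o(1),\qquad B(\eta)v+b(0)\frac{\eta_k-\eta}{t_k}=v^*+o(1).
$$
So the residuals in the systems defining $W_J$ and $E_J(\eta)$ tend to zero, and Hoffman's lemma applies. ∎

**Lemma 3.3.** *In the situation of (3.3), let $\lambda\perp(v,v^*)$. Assume that $\|v_k-v\|=O(t_k)$ or that $(J,\eta)$ is not twisted. Then $\liminf_kQ_k\ge\theta(J,\eta)$.*

*Proof.* We may assume $\theta(J,\eta)>-\infty$. Put
$$
V(c):=\inf_{w\in W_J}-\langle c,w\rangle,\qquad\gamma:=\inf_{\mu\in E_J(\eta)}-2\langle p,B(\mu)v\rangle .
$$
The set $W_J$ is the sum of a polytope and its recession cone $K_J$. Hence $V$ is finite exactly on $K_J^\circ$ and is continuous relative to this cone.

The variables in (3.1) are decoupled. Therefore $c(\eta)\in K_J^\circ$, $\zeta\in T_{P_J}(\eta)^\circ$, $\gamma$ is finite, and
$$
\theta(J,\eta)=V(c(\eta))+\gamma-\tau(\eta).
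$$
For $\mu\in E_J(\eta)$, both summands on the right of (2.1) are nonpositive and their sum is zero. Thus $\langle c(\eta),v\rangle=0$. With Lemma 3.2, we obtain
$$
\gamma_k:=-\frac2{t_k}\langle c(\eta_k),v\rangle=-2\langle p,B(\mu_k)v\rangle+o(1)\ge\gamma+o(1).\tag{3.5}
$$

Let $M^0:=\{\eta'\in M_J\mid\langle c(\eta'),v\rangle=0\}$, a polyhedron containing $\eta$. We claim that there are $\hat\eta_k\in M^0$ such that, for large $k$,
$$
\hat\eta_k\to\eta,\qquad c(\hat\eta_k)\in K_J^\circ,\qquad\frac{\|\eta_k-\hat\eta_k\|\,\|v_k-v\|}{t_k}=o(1+|\gamma_k|).\tag{3.6}
$$
If $\|v_k-v\|=O(t_k)$, take $\hat\eta_k:=\eta$.

If the branch is not twisted, let $\hat\eta_k$ be the projection of $\eta_k$ onto $M^0$. Then $\hat\eta_k\to\eta$. Since $\eta_k\in P_J$ and $b(0)\eta_k-\bar y^*=O(t_k)$, Hoffman's lemma gives $\|\eta_k-\hat\eta_k\|=O(t_k(1+|\gamma_k|))$. This yields the last property in (3.6). For the second one, let $r$ be one of finitely many generators of $K_J$. If $\langle c(\eta),r\rangle<0$, then $\langle c(\hat\eta_k),r\rangle<0$ for large $k$. If $\langle c(\eta),r\rangle=0$, then $\langle c(\hat\eta_k),r\rangle\le0$ because the branch is not twisted. The claim follows.

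Since $\langle c(\hat\eta_k),v\rangle=0$, we can write
$$
-\frac2{t_k}\langle c(\eta_k),v_k\rangle=-\Big\langle c(\hat\eta_k),\frac{2v_k}{t_k}\Big\rangle+\gamma_k-\frac2{t_k}\langle c(\eta_k)-c(\hat\eta_k),v_k-v\rangle .
$$
By Lemma 3.2 and (3.6), the first term on the right equals
$$
-\langle c(\hat\eta_k),w_k\rangle+o(1)\ge V(c(\hat\eta_k))+o(1)=V(c(\eta))+o(1),
$$
and the last term is $o(1+|\gamma_k|)$. As $\langle\zeta,\eta_k-\eta\rangle\le0$, identity (3.4) gives
$$
Q_k\ge V(c(\eta))-\tau(\eta)+\gamma_k+o(1+|\gamma_k|).
$$
By (3.5), the lower limit of $\gamma_k+o(1+|\gamma_k|)$ is at least $\gamma$. ∎

### 3.2 The estimate and its optimality

**Theorem 3.4.** *Let $q$ and $b$ be of class $C^2$, let (B) hold, and let $\lambda\perp(v,v^*)$.*

*(a) We have $\mathrm d^2\delta_C(\bar\omega;\lambda)(v,v^*)\ge\Theta^\sharp(\lambda;v,v^*)$.*

*(b) Let $v\ne0$, and let $b_1(0),\dots,b_m(0)$ be positively linearly independent. Then there is a $C^2$ mapping $\tilde q$, with the same value and the same first and second derivatives at $0$ as $q$, such that the set $\tilde C$ defined by $\tilde q$ and $b$ satisfies*
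$$
\mathrm d^2\delta_{\tilde C}(\bar\omega;\lambda)(v,v^*)=\Theta^\sharp(\lambda;v,v^*).
$$

*Proof.* (a) If the left-hand side is not $\infty$, it is the limit of $Q_k$ along sequences as in (3.3). Now apply Lemmas 3.2 and 3.3.

(b) Any such $\tilde q$ satisfies (B) and leaves $\Theta^\sharp$ unchanged. By (a), it suffices to achieve the inequality "$\le$", and we may assume $\Theta^\sharp<\infty$.

Fix a real number $\beta>\Theta^\sharp$. If no branch is twisted, choose a branch $(J,\eta)$ and a triple $(w,\mu,\nu)$ for which (3.1) is less than $\beta$, and put
$$
v(t):=v+\tfrac12tw,\qquad\eta(t):=\eta+t\mu+\tfrac12t^2\nu .
$$
Otherwise, choose a twisted branch $(J,\eta)$ with $\eta'$ and $r$ as in (3.2). Take any $w\in W_J$ and $\mu\in E_J(\eta)$, and put
$$
v(t):=v+t^{1/3}r+\tfrac12tw,\qquad\eta(t):=\eta+t^{1/3}(\eta'-\eta)+t\mu .
$$
In both cases, $\eta(t)\in P_J$ for small $t>0$. Moreover,
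$$
\operatorname{dist}(q(tv(t)),Z_J)=o(t^2),\qquad v^*(t):=\frac{b(tv(t))\eta(t)-\bar y^*}{t}\to v^*,
$$
since $Z_J$ is a convex cone and, in the second case, $b(0)(\eta'-\eta)=0$.

Let $Q(t)$ be the quotient (3.4) along these curves. In the first case, $Q(t)$ converges to (3.1) because of (2.1). In the second case, (2.1) and (3.2) give $\langle\zeta,\eta(t)-\eta\rangle=0$ and
$$
Q(t)=-2t^{-1/3}\langle c(\eta'),r\rangle+O(1)\to-\infty.
$$
In either case, $Q(t)<\beta$ for small $t$.

Apply this to a sequence $\beta_k\downarrow\Theta^\sharp$, and take one sufficiently small $t_k$ on the $k$-th curve. We obtain $(v_k,v_k^*)\to(v,v^*)$, index sets $J_k$, vectors $\eta_k\in P_{J_k}$ and $\varepsilon_k\in\mathbb R^m$, and points $y_k:=t_kv_k\ne0$ such that $b(y_k)\eta_k=\bar y^*+t_kv_k^*$ and
$$
Q_k<\beta_k,\qquad\|y_{k+1}\|\le\tfrac14\|y_k\|,\qquad q(y_k)+\varepsilon_k\in Z_{J_k},\qquad\|\varepsilon_k\|\le\|y_k\|^2/k.
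$$
Let $\chi$ be a smooth function with $\chi(0)=1$ and support in the ball of radius $1/2$. Define
$$
\tilde q(y):=q(y)+\sum_k\chi\Big(\frac{y-y_k}{\|y_k\|}\Big)\varepsilon_k .
$$
The summands have disjoint supports. For $j=0,1,2$, the $j$-th derivative of the $k$-th summand is $O(\|y_k\|^{2-j}/k)$. Hence the sum is of class $C^2$ and vanishes at $0$ together with its first two derivatives. Finally, $\tilde q(y_k)\in Z_{J_k}$ shows $\bar\omega+t_k(v_k,v_k^*)\in\tilde C$, and the desired inequality follows. ∎

Under the hypotheses of (b), no valid lower bound which depends only on the derivatives of $q$ and $b$ at $0$ up to order two can thus exceed $\Theta^\sharp$. Part (a) and Proposition 2.2 give the following sufficient condition.

**Corollary 3.5.** *Let (B) hold. Suppose that for each $u\in\mathcal C(\bar x)\setminus\{0\}$, there are $\alpha\ge0$ and $\lambda\perp\nabla F(\bar x)u$ with $\nabla_xL^\alpha(\bar x,\lambda)=0$ and*
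$$
\nabla^2_{xx}L^\alpha(\bar x,\lambda)(u,u)+\Theta^\sharp(\lambda;\nabla F(\bar x)u)>0 .
$$
*Then $\bar x$ is an essential local minimizer of second order for (P).*

We close this section by relating branches to $\Theta$.

**Lemma 3.6.** *Let $\lambda\perp(v,v^*)$ and $\Theta(\lambda;v,v^*)>-\infty$.*

*(a) Every branch satisfies $\theta(J,\eta)\ge\Theta(\lambda;v,v^*)$.*

*(b) If $\eta\in M_J$, $v\in K_J$, and $E_J(\eta)\ne\varnothing$, then $c(\eta)\in K_J^\circ$.*

*Proof.* (a) Fix $(w,\mu,\nu)$ as in Definition 3.1 and $\xi$ with $A^\top\xi=c(\eta)$. Lemma 2.1(c) with $z:=Aw+\nabla^2q(0)(v,v)$ shows that $\vartheta(\eta,\mu,\xi)$ is at most (3.1).

(b) Fix $\mu\in E_J(\eta)$. There is $\xi$ with $A^\top\xi=c(\eta)$ and $\Delta(\eta,\mu,\xi)>-\infty$. For $r\in K_J$ and $s>0$, Lemma 2.1(c) with $z:=sAr$ and $\nu:=0$ gives $\Delta(\eta,\mu,\xi)\le-s\langle c(\eta),r\rangle$. Let $s\to\infty$. ∎

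## 4 Graphs of normal cone mappings

The perturbation in Theorem 3.4(b) changes $q$ and keeps $b$. From now on, the two are linked: $q$ is of class $C^3$ and $b=\nabla q^\top$. Then $b(0)=A^\top$, and $B(\eta)=\sum_i\eta_i\nabla^2q_i(0)$ is symmetric. The lower-level critical cone is
$$
K:=\{r\in\mathbb R^n\mid Ar\le0,\ \langle\bar y^*,r\rangle=0\}.
$$

### 4.1 Critical cones of dimension at most two

Let $I$ be the union of the supports of the elements of $M$. By convexity, some $\eta^\circ\in M$ has support $I$. The following facts are standard.

**Lemma 4.1.** *We have $K^\perp=\operatorname{span}\{a_i\mid i\in I\}$. If $M_J\ne\varnothing$, then $K_J=K_{J\cup I}\subset K$.*

*Proof.* For $\eta\in M$, we have $\langle\bar y^*,r\rangle=\langle\eta,Ar\rangle$. This gives $K=K_I$ and the second assertion.

Suppose that $a_j\perp K$ for some $j\notin I$. Then $-a_j\in K_I^\circ$, and Farkas' lemma yields $\rho$ with $A^\top\rho=0$, $\rho_j\geq1$, and $\rho_i\ge0$ for $i\notin I$. For small $s>0$, the vector $\eta^\circ+s\rho$ belongs to $M$, contrary to $j\notin I$. Hence some $r\in K$ satisfies $\langle a_j,r\rangle<0$ for all $j\notin I$. It follows that $\operatorname{span}K=\{a_i\mid i\in I\}^\perp$. ∎

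**Theorem 4.2.** *Let $q$ be of class $C^3$, let $b=\nabla q^\top$, and let (B) hold. If $M$ is a singleton or $\dim K\le2$, then (2.2) holds for all $\lambda$ and $(v,v^*)$.*

*Proof.* We may assume that $\Theta>-\infty$ and that the left-hand side of (2.2) is less than $\infty$. Then $\langle\lambda,(v,v^*)\rangle\ge0$, and the left-hand side is the limit of $Q_k$ along sequences as in (3.3).

If $v\ne0$, multiply $t_k$ and divide $(v_k,v_k^*)$ by $\langle v_k,v\rangle/\|v\|^2$. This factor tends to $1$, so the limit of $Q_k$ is unchanged, and we get $v_k-v\perp v$.

By Lemma 3.2, $(J,\eta)$ is a branch. Fix $\mu\in E_J(\eta)$. Lemma 2.1(c) and $\Theta>-\infty$ show that $\lambda\perp(v,v^*)$. By Lemmas 3.3 and 3.6(a), we are done if $\|v_k-v\|=O(t_k)$ along a subsequence or if the branch is not twisted. The latter holds when $M$ is a singleton. So assume that $\dim K\le2$ and that $\sigma_k:=\|v_k-v\|$ satisfies $\sigma_k/t_k\to\infty$. We show that $c(\eta')\in K_J^\circ$ for every $\eta'\in M_J$, which rules out (3.2).

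Put $\delta:=\eta'-\eta$. We first claim that $B(\delta)v\perp K$. This is trivial for $v=0$, so let $v\ne0$. Along a subsequence, $(v_k-v)/\sigma_k$ converges to a unit vector $e\perp v$. From $Z_J\ni q(t_kv_k)/t_k=Av_k+O(t_k)$ and Hoffman's lemma, we get $\operatorname{dist}(v_k,K_J)=O(t_k)$. Since $v\in K_J\subset K$, it follows that $e\in\operatorname{span}K$. Thus $\operatorname{span}K=\operatorname{span}\{v,e\}$.

The vector $\delta$ is supported in $J$ and satisfies $A^\top\delta=0$. As $q$ is of class $C^3$,
$$
0=\frac2{t_k^2}\langle\delta,q(t_kv_k)\rangle=\langle v,B(\delta)v\rangle+2\langle v_k-v,B(\delta)v\rangle+O(\sigma_k^2+t_k).
$$
Taking the limit gives $\langle v,B(\delta)v\rangle=0$. Dividing by $\sigma_k$ and taking the limit again gives $\langle e,B(\delta)v\rangle=0$. The claim is proved.

By Lemma 4.1, $B(\delta)v=A^\top\rho$ for some $\rho$ supported in $I$. For $s>0$, put
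$$
\mu':=\mu-\rho+s(\eta^\circ-\eta').
$$
Then $B(\eta')v+A^\top\mu'=v^*$. If $i\in I$ and $\eta_i'=0$, then $\mu_i'>0$ for large $s$. If $i\notin I$, then $\mu_i'=\mu_i$, which is nonnegative for $i\in J$ and zero otherwise. Hence $\mu'\in E_{J\cup I}(\eta')$ for large $s$. Lemmas 3.6(b) and 4.1 yield $c(\eta')\in K_{J\cup I}^\circ=K_J^\circ$. ∎

### 4.2 Critical cones of higher dimension

The sets $M$ and $K$ depend only on $a_1,\dots,a_m$ and $\bar y^*$. Under MFCQ, every choice of these vectors which is not covered by Theorem 4.2 admits a counterexample.

**Theorem 4.3.** *Let $a_1,\dots,a_m\in\mathbb R^n$ be positively linearly independent. Let $\bar y^*$ be such that $M$ has more than one element and $\dim K\ge3$. Then there are convex polynomials $q_i$ of degree at most four with $q_i(0)=0$ and $\nabla q_i(0)=a_i$, and a polynomial mapping $F\colon\mathbb R^2\to\mathbb R^{2n}$ with $F(0)=\bar\omega$, with the following properties.*

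*(a) For $f_0(x):=-\|x\|^2$ and $\bar x:=0$, condition (S) holds with $\alpha=1$ for every $u\ne0$.*

*(b) We have $F(s^2,s^3)\in C$ for all small $s>0$. Thus the strict maximizer $\bar x$ is not a local minimizer of (P).*

*(c) For some $\lambda$ and $(v,v^*)$, the left-hand side of (2.2) is $-\infty$ and the right-hand side is nonnegative.*

*Proof.* **The data.** Note that $\bar y^*\ne0$, since otherwise $M=\{0\}$. Choose $\bar\eta$ and $\delta\ne0$ with $\bar\eta\pm\delta\in M$. These two vectors are linearly independent, so there is $\kappa\in\mathbb R^m$ with
$$
\langle\kappa,\bar\eta\rangle=0,\qquad\langle\kappa,\delta\rangle=1.\tag{4.1}
$$
By Gordan's theorem, there is $r_0$ with $Ar_0>0$. We scale it so that $\langle\bar y^*,r_0\rangle=1$.

Choose linearly independent $r_1,r_2,r_3\in\operatorname{span}K$ with $r_1$ in the relative interior of $K$. If $\ker A\ne\{0\}$, we also require $r_3\in\ker A$, which is possible as $\ker A\subset K$. Since $r_0\notin\operatorname{span}K$, there is a linear mapping $\Pi\colon\mathbb R^n\to\mathbb R^3$ with $\Pi r_0=0$ and $\Pi r_j=\mathtt e_j$ for $j=1,2,3$.

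Take $\rho>0$ with $\rho\langle a_i,r_0\rangle\ge|\kappa_i|$ for all $i$. For $z\in\mathbb R^3$, put
$$
g(z):=\rho(\|z\|^2+z_1^4),\qquad h(z):=z_1z_3+z_2^2-z_1^3,
$$
and define
$$
\begin{aligned}
q(y)&:=A\big(y+g(\Pi y)r_0\big)+h(\Pi y)\kappa,\\
F(x)&:=\Big(x_1r_1+x_2r_2-g(x,0)r_0,\ \ \bar y^*+\Pi^\top\big[\nabla g(x,0)+(-3x_1x_2,\,2x_1^2,\,x_2)\big]\Big).
\end{aligned}
$$
Because $1+6|z_1|\le2+12z_1^2$, we have $\rho|\nabla^2h(z)(w,w)|\le\nabla^2g(z)(w,w)$ for all $z$ and $w$. Hence each $q_i$ is convex. For $\eta\in M$,
$$
\nabla q(y)^\top\eta=\bar y^*+\Pi^\top\big[\nabla g(\Pi y)+\langle\kappa,\eta\rangle\nabla h(\Pi y)\big].\tag{4.2}
$$

**Proof of (b).** Let $x:=(s^2,s^3)$, and let $y(s)$ be the first component of $F(x)$. Then $\Pi y(s)=(s^2,s^3,0)$ is a zero of $h$, so $q(y(s))=s^2A(r_1+sr_2)$. For small $s$, we have $r_1+sr_2\in K$. Thus $q(y(s))$ is nonpositive and orthogonal to every element of $M$. Moreover,
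$$
s\nabla h(s^2,s^3,0)=(-3s^5,2s^4,s^3)=(-3x_1x_2,2x_1^2,x_2).
$$
By (4.2), $F(x)\in C$ with multiplier $\bar\eta+s\delta$.

**Proof of (a).** For $u\ne0$, the direction $(v,v^*):=\nabla F(0)u$ is given by
$$
v=u_1r_1+u_2r_2,\qquad v^*=\Pi^\top(2\rho u_1,2\rho u_2,u_2).
$$
Let $(\eta,\mu)$ be compatible, and put $\sigma:=\langle\kappa,\eta\rangle$. By (4.2), compatibility reads
$$
A^\top\mu=\Pi^\top(0,\,-2\sigma u_2,\,u_2-\sigma u_1).\tag{4.3}
$$

First let $u_2\ne0$. We take $\lambda:=0$ and show $\Theta=\infty$. If the pair is not tangent, then $\vartheta(\eta,\mu,0)=\infty$. If it is tangent, then $0=\langle\mu,Av\rangle=-2\sigma u_2^2$, so $\sigma=0$. For $s>0$, the vector $\xi:=s(\bar\eta+\delta-\eta)$ satisfies $A^\top\xi=0$ and the hypotheses of Lemma 2.1(b). Therefore $\vartheta(\eta,\mu,\xi)\ge2su_2^2$, which is unbounded in $s$.

Now let $u_2=0$ and $u_1\neq0$. We take
$$
\lambda:=(-2\rho\,\Pi^\top\mathtt e_2,\ r_2).\tag{4.4}
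$$
Then $\langle\lambda,F(x)\rangle=2x_1^2$, so $L^1(x,\lambda)=x_1^2-x_2^2$. It remains to show $\Theta\ge0$. We have $c(\eta)=2\sigma\Pi^\top\mathtt e_2$ and $\zeta=Ar_2$. The mixed derivatives $\partial_1\partial_2g$ and $\partial_1\partial_2h$ vanish identically, so $\tau(\eta)=\langle p,B(\mu)v\rangle=0$. Finally, (4.3) gives $\langle\mu,Ar_3\rangle=-\sigma u_1$.

The equation $A^\top\xi=c(\eta)$ is always solvable. Indeed, either $A^\top$ is surjective, or $Ar_3=0$ and hence $\sigma=0$. So non-tangent pairs contribute $\infty$ to $\Theta$.

Suppose that the pair is tangent. Since $r_1$ lies in the relative interior of $K$ and $a_i\in K^\circ$, the equation $\langle a_i,v\rangle=0$ implies $a_i\perp K$. By Lemma 2.1(a), this gives $\langle\mu,Ar_3\rangle=0$, so $\sigma=0$ and $c(\eta)=0$. It also gives $\zeta_i=0$ whenever $\langle a_i,v\rangle=0$. Lemma 2.1(b) now yields $\vartheta(\eta,\mu,0)\ge0$.

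**Proof of (c).** Take $\lambda$ from (4.4) and $(v,v^*):=\nabla F(0)\mathtt e_1$, for which we have just shown $\Theta\ge0$. For small $s>0$, the point
$$
\omega(s):=\big(y(s),\nabla q(y(s))^\top(\bar\eta+\sqrt s\,\delta)\big)
$$
belongs to $C$. By (4.2), $(\omega(s)-\bar\omega)/s^2\to(v,v^*)$ and $\langle\lambda,\omega(s)-\bar\omega\rangle=2s^{7/2}$. With $t=s^2$, the difference quotient equals $-4s^{-1/2}$, which tends to $-\infty$. ∎

Together, the two theorems give the announced characterization.

**Theorem 4.4.** *Let $a_1,\dots,a_m\in\mathbb R^n$ be positively linearly independent, and let $\bar y^*$ be a nonnegative combination of them. Let $\mathcal Q$ be the class of $C^3$ mappings $q$ with $q(0)=0$ and $\nabla q_i(0)=a_i$, and let $b=\nabla q^\top$. The following statements are equivalent.*

*(a) The set $M$ is a singleton, or $\dim K\le2$.*

*(b) Estimate (2.2) holds for all $q\in\mathcal Q$, all $\lambda$, and all $(v,v^*)$.*

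*(c) For all $q\in\mathcal Q$ and all problems (P), validity of (S) on $\mathcal C(\bar x)\setminus\{0\}$ implies that $\bar x$ is an essential local minimizer of second order.*

*(d) For all $q\in\mathcal Q$ with convex polynomial components and all problems (P) with polynomial data, validity of (S) for all $u\ne0$ implies that $\bar x$ is a local minimizer.*

*These statements always hold if $n\le3$. For each $n\ge4$, they fail for $m=2$ and $a_1=a_2=\bar y^*\ne0$.*

*Proof.* Theorem 4.2 gives (a)⇒(b), and Proposition 2.2 gives (b)⇒(c). The implication (c)⇒(d) is trivial, and (d)⇒(a) follows from Theorem 4.3. If $\bar y^*=0$, then $M=\{0\}$, and otherwise $\dim K\le n-1$. This settles the case $n\le3$. For the last assertion, note that $M$ is a segment and $\dim K=n-1$. ∎

### 4.3 Comparison with inner calmness\*

The positive part of Theorem 4.4 cannot be obtained by verifying the hypothesis used in [4].

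**Proposition 4.5.** *In the setting of Theorem 4.4, the multiplier mapping is inner calm\* at $\bar\omega$ for all $q\in\mathcal Q$ if and only if $M$ is a singleton or $K=\{0\}$.*

*Proof.* The multipliers $\eta$ of points $\omega\in C$ near $\bar\omega$ are uniformly bounded, so $\|A^\top\eta-\bar y^*\|=O(\|\omega-\bar\omega\|)$. If $M$ is a singleton, Hoffman's lemma gives inner calmness\*.

Let $K=\{0\}$ and $C\ni(y_k,y_k^*)\to\bar\omega$. Along a subsequence, $q(y_k)\in Z_J$ for some $J$ with $M_J\ne\varnothing$. Then $K_J=\{0\}$ by Lemma 4.1, and Hoffman's lemma gives $\|y_k\|=O(\|y_k\|^2)$. So $y_k=0$ for large $k$. Applied to the systems $A^\top\eta'=y_k^*$, $\eta'\ge0$, Hoffman's lemma yields multipliers within $L\|y_k^*-\bar y^*\|$ of any fixed element of $M$, where $L$ depends only on $A$.

Conversely, let $M$ have more than one element, and let $e\in K$ be a unit vector. Take $\bar\eta$, $\delta$, and $\kappa$ as in (4.1). The function $h(t):=t^7\sin(1/t)$, with $h(0):=0$, is of class $C^3$. Put $q(y):=Ay+h(\langle e,y\rangle)\kappa$. For $t_k:=1/(k\pi)$, we have $h(t_k)=0\ne h'(t_k)$, and
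$$
\omega_k:=\big(t_ke,\ \bar y^*+\sqrt{t_k}\,h'(t_k)e\big)\in C
$$
with multiplier $\bar\eta+\sqrt{t_k}\,\delta$. Every multiplier $\eta_k$ of $\omega_k$ satisfies $\langle\eta_k,Ae\rangle=0$ by complementarity. Taking the inner product of the second component of $\omega_k$ with $e$ then gives $\langle\kappa,\eta_k\rangle=\sqrt{t_k}$. Since $\|\omega_k-\bar\omega\|=O(t_k)$, inner calmness\* fails. ∎

The gap between the two thresholds also occurs for quadratic data. Consider the constraints $y_3+\frac12y_1^2\le0$ and $y_3+\frac12y_2^2\le0$ from [8, Example 1], with $\bar y^*=\mathtt e_3$. At $y=(t,t,-\frac12t^2)$ with $t>0$, both are active and have independent gradients. The points of $C$ generated by the multipliers $(\frac12+\sqrt t,\frac12-\sqrt t)$ therefore violate inner calmness\*. Nevertheless, Theorem 4.2 applies.

## 5 A counterexample in bilevel optimization

In Theorem 4.3, the mapping $F$ confines the lower-level variable to a surface. One might hope that (S) remains sufficient for bilevel programs without upper-level constraints. The next example shows that it does not, already with four lower-level variables.

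**Example 5.1.** For $x\in\mathbb R^2$ and $y=(z,y_4)\in\mathbb R^3\times\mathbb R$, let
$$
h_1(z):=z_1z_2,\qquad h_2(z):=0,\qquad h_3(z):=z_1^3+z_1^4-\tfrac12z_3^2,
$$
$$
q_i(y):=\|z\|^2+h_i(z)-y_4,\qquad\psi(x):=(2x_1,\ x_1-x_2,\ 2x_2).
$$
Consider the bilevel program
$$
\min_{x,y}\ x_2-z_3+\tfrac12\|x\|^2\quad\text{s.t.}\quad y\in\operatorname*{argmin}_{y'=(z',y_4')}\{y_4'-\langle\psi(x),z'\rangle\mid q(y')\le0\}.\tag{5.1}
$$
The Hessians of $\|z\|^2+h_i(z)$ have all eigenvalues at least $1$. Hence the lower level is convex and satisfies Slater's condition, and its solution is unique and locally Lipschitz in $x$. Problem (5.1) is (P) with $F(x,y):=(y,(\psi(x),-1))$. At the origin, $\bar y^*=a_1=a_2=a_3=-\mathtt e_4$, and $M$ is the unit simplex in $\mathbb R^3$.

*Condition (S) holds at the origin for every non-zero direction $(u,v)\in\mathbb R^2\times\mathbb R^4$.* Here $v^*=(\psi(u),0)$. A pair $(\eta,\mu)$ is compatible if and only if $\mu_1+\mu_2+\mu_3=0$ and
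$$
2v_1+\eta_1v_2=2u_1,\qquad2v_2+\eta_1v_1=u_1-u_2,\qquad(2-\eta_3)v_3=2u_2.\tag{5.2}
$$
If no compatible pair is tangent, then $\Theta(0;v,v^*)=\infty$, and (S) holds with $(\alpha,\lambda)=(0,0)$. Otherwise, $v_4=0$, and (5.2) shows that both $u$ and $v$ are non-zero.

Put $\phi:=(2v_1v_2,\,0,\,-v_3^2)$. If $A^\top\xi=0$, then $\langle\xi,\nabla^2q(0)(v,v)\rangle=\langle\xi,\phi\rangle$. The number $\langle\eta,\phi\rangle=\langle v,v^*\rangle-2\|v\|^2$ is the same for all compatible pairs. If it is less than some $\phi_j$, Lemma 2.1(b) with $\xi:=s(\mathtt e_j-\eta)$ and $s\to\infty$ again gives $\Theta(0;v,v^*)=\infty$.

In the remaining case, every compatible $\eta$ is supported on the indices where $\phi$ is maximal. We claim that $\eta_3=0$. This is clear if $v_3\ne0$. If $v_3=0$, then (5.2) yields $2(1-\eta_1)v_1=(4-\eta_1)v_2$. If $\eta_1<1$, this would give $v_1v_2>0$, so that $\phi$ is maximal only at the first index, a contradiction. Thus $\eta_1=1$ and $\eta_3=0$.

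Now take $\alpha:=1$ and $\lambda:=(\mathtt e_3,-\frac12\mathtt e_3)$. Then $L^1=\frac12\|x\|^2$ and $\zeta=0$. For compatible pairs, $c(\eta)=\frac12\eta_3\mathtt e_3=0$ and
$$
\vartheta(\eta,\mu,\xi)=\langle\xi,\phi\rangle-\mu_3v_3+\Delta(\eta,\mu,\xi)\qquad\text{whenever }A^\top\xi=0 .
$$
If $\mu_3v_3=0$, choose $\xi:=0$. Otherwise, choose $\xi:=s(\mathtt e_2-\mathtt e_3)$ with $s>0$ large. In both cases, Lemma 2.1(b) gives $\vartheta\ge0$. Hence $\Theta\ge0$, and (S) holds because $\|u\|^2>0$.

*The origin is not a local minimizer.* For small $t>0$, put
$$
\sigma:=\sqrt{2(t^3+t^4)},\qquad\varepsilon:=\frac{2\sigma}{2t+\sigma+3t^2+4t^3},
$$
$$
z:=(t,0,\sigma),\qquad y_4:=\|z\|^2,\qquad x:=\Big(t+\tfrac\varepsilon2(3t^2+4t^3),\ \big(1-\tfrac\varepsilon2\big)\sigma\Big).
$$
All three constraints are active, and the choice of $\varepsilon$ gives $x_1-x_2=(1-\varepsilon)t$. For $\eta:=(1-\varepsilon,0,\varepsilon)$, we obtain
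$$
\nabla q(y)^\top\eta=\big(2t+\varepsilon(3t^2+4t^3),\ (1-\varepsilon)t,\ (2-\varepsilon)\sigma,\ -1\big)=(\psi(x),-1).
$$
So $(x,y)$ is feasible for (5.1), and it tends to the origin as $t\downarrow0$. Its objective value is
$$
-\tfrac12\varepsilon\sigma+\tfrac12\|x\|^2=-\tfrac12t^2+o(t^2)<0 .
$$

These points approach the origin with $u=\mathtt e_1$ and $v=\mathtt e_1$. For this direction and the above $\lambda$, the branch $(\{1,2,3\},\mathtt e_1)$ is twisted by $\eta':=\mathtt e_3$ and $r:=\mathtt e_3$. Thus $\Theta^\sharp=-\infty$, whereas $\Theta\ge0$.

## 6 Concluding remarks

For normal cone mappings of $C^3$ inequality systems under MFCQ, we have found the weakest assumption on the active gradients and the normal vector under which the estimate of Benko and Mehlitz and the associated sufficient condition are valid. It is weaker than what inner calmness\* requires, but it does not follow from convexity, Slater's condition, and Lipschitz stability of the lower-level solution. Outside this range, Corollary 3.5 remains available, at the price of checking that no branch is twisted.

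Two restrictions should be kept in mind. The threshold in Theorem 4.4 concerns lower-level feasible sets which do not depend on the upper-level variable, whereas moving sets are covered only by Section 3. Moreover, the optimality of $\Theta^\sharp$ refers to the class in which $q$ and $b$ are independent $C^2$ mappings. We have not determined the best lower estimate in the smaller class $b=\nabla q^\top$.
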